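# Embedding Ground Description Logic Programs into Default Logic: Polynomial Translations and a Characterization of the Embeddable Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Description logic programs (dl-programs) combine nonmonotonic rules with queries to an ontology. Wang, You, Yuan, Shen and Eiter embedded them into default logic and left two questions open: is there a polynomial embedding for strong answer sets, and is there any faithful and modular embedding for strongly well-supported answer sets? We answer both positively. For ground dl-programs over arbitrary function-free first-order ontologies, we give polynomial, faithful and modular embeddings, with auxiliary symbols, for the strong, strongly well-supported and FLP semantics. The defaults do not depend on the ontology, which may be inconsistent or undecidable. We then determine exactly which semantics have a polynomial, faithful and modular embedding: those computable from exponentially many first-order validity tests, where each rule and axiom contributes a polynomial amount to the exponent. Finally, we prove two unconditional lower bounds. For strong answer sets over first-order ontologies, the number of defaults must in the worst case be linear in the number of input atoms of a dl-atom, as it is in our embedding. For all three semantics, adding the unchanged ontology to a translation of the rules requires exponential size.

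## 1. Introduction

Answer set programming supports defaults and closed-world reasoning, while description logics support open-world reasoning over unbounded domains. The dl-programs of Eiter et al. (2008) connect the two through a query interface. A dl-program $(O,P)$ consists of an ontology $O$ and a set $P$ of rules, whose bodies may contain *dl-atoms*

$$DL[S_1\,op_1\,p_1,\dots,S_m\,op_m\,p_m;Q](\vec t).$$

A dl-atom asks whether $Q(\vec t)$ follows from $O$ after certain assertions have been added. The operators $\oplus$ and $\odot$ add assertions for the true atoms of $p_i$, and the *constraint operator* $\ominus$ adds assertions for the false ones. Because of $\ominus$, a dl-atom can be nonmonotonic. Several semantics have been proposed, among them weak and strong answer sets (Eiter et al., 2008), FLP answer sets (Eiter et al., 2005), weakly and strongly well-supported answer sets (Shen, 2011), and bound answer sets (Killen & You, 2026).

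Wang, You, Yuan, Shen and Eiter (2011) asked whether default logic (Reiter, 1980) can capture dl-programs by translations that are polynomial, faithful and modular. They obtained such translations for weak and for weakly well-supported answer sets. Their main theorem concerns strong answer sets, and there the translation must be told which dl-atoms are monotonic. They showed that deciding this is EXP-complete for $\mathcal{SHIF}$ and $\mathrm{P}^{\mathrm{NEXP}}$-complete for $\mathcal{SHOIN}$. The later treatment by Wang et al. (2013) needs the same information. For strongly well-supported and FLP answer sets, their embeddings restrict the use of nonmonotonic dl-atoms.

The three remaining cases share a difficulty. Monotonicity, truth throughout an interval of interpretations, and minimality all depend on the values of a dl-atom at exponentially many inputs. Each negative value is witnessed by its own model of the ontology, whereas a small default theory has only a few justifications with which to ask for models.

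We place all these witnesses side by side in one first-order structure and count them with a binary counter. For a dl-atom with $n$ input atoms, $n+2$ defaults force the count to be as large as possible. Every model of an extension then contains the exact truth table of the dl-atom. As a result the dl-atom becomes an ordinary sentence, which can be negated and used like any other.

Our contributions, all for ground programs, are the following.

- We give polynomial, faithful and modular embeddings for strong and strongly well-supported answer sets (Theorem 1) and for FLP answer sets (Theorem 2). This settles both problems in the conclusion of Wang et al. (2011). The embeddings use auxiliary symbols, apply to all function-free first-order ontologies, and perform no reasoning at translation time. They also preserve membership in two-variable logic with counting.
- We characterize all semantics that have a polynomial, faithful and modular embedding (Theorem 3). They include every semantics computable from the answers to the queries that the dl-atoms can pose, and hence the bound answer set semantics.
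- We show that, over first-order ontologies, every computable faithful embedding for strong answer sets needs at least $n-\log_2 n-3$ defaults for some two-rule program whose only dl-atom has $n$ input atoms (Theorem 4). On these programs ours uses $2n+5$, and a nonmodular variant uses $n+6$.
- We show that a faithful embedding for the strong, strongly well-supported or FLP semantics has exponential size if it adds the unchanged ontology to a theory that depends only on the rules (Theorem 5).

Section 2 fixes notation. Section 3 represents dl-atoms by sentences, Section 4 gives the embeddings, and Section 5 the lower bounds. Sections 6 and 7 discuss related work and conclude.

## 2. Preliminaries

### 2.1 Description logic programs

An *ontology* is a finite set of function-free first-order sentences with equality, over predicates of positive arity. Counting quantifiers are allowed. A description logic knowledge base is identified with its first-order translation, so datatypes are covered only insofar as they are axiomatized in it.

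Each dl-program comes with a finite nonempty set $\mathcal C$ of constants. An *atom* is a ground atom over $\mathcal C$ whose predicate lies outside the ontology language. In a dl-atom $A$ of the form above, $Q(\vec t)$ is an ontology sentence, abbreviated $Q_A$. Each $S_i$ is an ontology formula with one or two free variables, and $p_i$ has the matching arity. The set $\mathit{In}(A)$ of *input atoms* consists of all $p_i(\vec c)$ with $\vec c$ over $\mathcal C$, and $n_A=|\mathit{In}(A)|$.

If $p(\vec c)$ is true, then $S\oplus p$ supplies the assertion $S(\vec c)$ and $S\odot p$ supplies $\neg S(\vec c)$. If $p(\vec c)$ is false, then $S\ominus p$ supplies $\neg S(\vec c)$. For $a\in\mathit{In}(A)$, let $\alpha_a^+$ and $\alpha_a^-$ be the conjunctions of the assertions that $A$ supplies for $a$ when $a$ is true and false, respectively. An *input* is a set $H\subseteq\mathit{In}(A)$. Put

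$$\Phi(A,H)=O\cup\{\alpha_a^+\mid a\in H\}\cup\{\alpha_a^-\mid a\in \mathit{In}(A)\setminus H\}\cup\{\neg Q_A\},$$

$$\mathit{Fail}(A)=\{H\subseteq \mathit{In}(A)\mid \Phi(A,H)\text{ is satisfiable}\},\qquad N_A=|\mathit{Fail}(A)|.$$

A set $I$ of atoms *satisfies* $A$, written $I\models_O A$, if $I\cap\mathit{In}(A)\notin\mathit{Fail}(A)$. The dl-atom is *monotonic* if $\mathit{Fail}(A)$ is closed under subsets.

A *rule* $r$ has the form $h_r\leftarrow \mathit{Pos}(r),\ \mathit{not}\ \mathit{Neg}(r)$, where $h_r$ is an atom and $\mathit{Pos}(r)$ and $\mathit{Neg}(r)$ are finite sets of atoms and dl-atoms. A *dl-program* is a pair $\mathcal K=(O,P)$, where $P$ is a finite set of rules. We write $DL_P$ for the set of its dl-atoms, and $\mathit{HB}_P$ for the set of its atoms together with all input atoms. An *interpretation* is a subset of $\mathit{HB}_P$. Satisfaction of bodies and rules is classical, with *not* read as negation.

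### 2.2 Answer set semantics

Let $P_I$ be the set of rules whose bodies $I$ satisfies, and let $[J,I]=\{F\mid J\subseteq F\subseteq I\}$. For $J\subseteq I$, a rule $r\in P_I$ is *$\mu$-ready at $(J,I)$* under the following condition.

| $\mu$ | Semantics | Condition |
|---|---|---|
| w | weak | $J$ contains the atoms in $\mathit{Pos}(r)$ |
| s | strong | $J$ satisfies the atoms and the monotonic dl-atoms in $\mathit{Pos}(r)$ |
| ww | weakly well-supported | every $F\in[J,I]$ satisfies $\mathit{Pos}(r)$ |
| sw | strongly well-supported | every $F\in[J,I]$ satisfies the body of $r$ |
| sp | supported | none |

Let $\gamma_I^\mu(J)$ be the set of heads of these rules. If $I$ is a model of $P$, then $\gamma_I^\mu$ is a monotone operator on the subsets of $I$. A *$\mu$-answer set* is a model $I$ of $P$ with $I=\mathit{lfp}(\gamma_I^\mu)$.

For ww and sw these are the definitions of Shen (2011). For w and s they agree with the reduct-based definitions used by Wang et al. (2011). Indeed, on subsets of $I$ the operator $\gamma_I^\mu$ is the immediate consequence operator of the reduct, and $I$ is a model of the reduct exactly when it is a model of $P$.

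An *FLP answer set* is an interpretation $I$ that is a minimal model of $P_I$. Every FLP answer set is supported, because an atom that heads no rule of $P_I$ can be removed from $I$ without violating $P_I$.

### 2.3 Default logic and embeddings

All default theories $(D,W)$ in this paper are finite, closed and first-order. A default $\frac{\alpha:\beta_1,\dots,\beta_k}{\psi}$ has *premise* $\alpha$, *justifications* $\beta_i$ and *conclusion* $\psi$. An omitted premise is $\top$. For a set $E$ of sentences, $\Gamma(E)$ is the least deductively closed superset of $W$ that contains $\psi$ whenever it contains $\alpha$ and no $\neg\beta_i$ is in $E$. An *extension* is a fixpoint of $\Gamma$.

A default *applies to* $E$ if $\alpha\in E$ and no $\neg\beta_i$ is in $E$. For $G\subseteq D$, let $\mathit{con}(G)$ be its set of conclusions and let $E_G=\mathit{Th}(W\cup\mathit{con}(G))$. Call $G$ *generating* if

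- **(G1)** $G$ can be listed so that each premise follows from $W$ and the earlier conclusions, and
- **(G2)** $G$ is exactly the set of defaults that apply to $E_G$.

It is a standard consequence of Theorems 2.1 and 2.5 of Reiter (1980) that $G\mapsto E_G$ is a bijection from the generating sets onto the extensions. We call a default of the form $\frac{\alpha:\beta}{\bot}$ a *check*.

**Lemma 1.** *Suppose that $W$ is consistent and that every default has a justification. Then all extensions are consistent. Adding checks creates no extension, and removes exactly those extensions to which one of the checks applies.*

**Proof.** If $G$ is generating and $E_G$ is inconsistent, then $G=\emptyset$ by (G2), so $W$ is inconsistent. Hence all extensions are consistent, and no generating set contains a check. For the added checks, (G2) then says that none of them applies. ∎

A *semantics* $\mathcal S$ assigns to each dl-program a set of its interpretations. Following Wang et al. (2011), who adapt the criteria of Janhunen (1999), we call a map $\mathit{Tr}$ from dl-programs to default theories

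- *polynomial* if it is computable in polynomial time;
- *faithful for $\mathcal S$* if all extensions of $\mathit{Tr}(\mathcal K)$ are consistent and $E\mapsto E\cap\mathit{HB}_P$ is a bijection from them onto $\mathcal S(\mathcal K)$;
- *modular* if $\mathit{Tr}(O_1\cup O_2,P_1\cup P_2)$ is the componentwise union of $\mathit{Tr}(O_1,P_1)$ and $\mathit{Tr}(O_2,P_2)$, for programs over the same $\mathcal C$.

Auxiliary symbols are permitted, as they are in the earlier embedding for strong answer sets.

## 3. Representing Dl-atoms by First-Order Sentences

### 3.1 Placing many models of the ontology in one structure

We first remove constants. For each constant $c$, take a fresh unary predicate $\mathit{Is}_c$. Given an ontology sentence $\varphi$, repeatedly replace an atomic subformula $R(\dots c\dots)$, possibly an equation, by

$$\exists v\,(\mathit{Is}_c(v)\wedge R(\dots v\dots)).$$

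Here $v$ does not occur in that atomic formula, and is chosen from $\{x,y\}$ when possible. Then conjoin, for each constant $c$ of $\varphi$, a sentence in the variables $x,y$ saying that $\mathit{Is}_c$ has exactly one element. Call the result $\varphi^\circ$. A set $\Phi$ of ontology sentences is satisfiable if and only if $\Phi^\circ=\{\varphi^\circ\mid\varphi\in\Phi\}$ is.

**Definition 1 ($W_O$).** Let $\sim$ be a fresh binary predicate. The formula $\varphi^\sim$ is obtained from $\varphi^\circ$ by restricting every quantifier on $x$ by the guard $y\sim x$, and every quantifier on another variable $v$ by the guard $x\sim v$. Its free variables are among $x,y$. Put

$$W_O=\{\forall x\forall y\,(x\sim y\supset\varphi^\sim)\mid\varphi\in O\}.$$

A *cell* of a structure $\mathfrak M$ is a nonempty set $X$ such that $\{v\mid u\sim v\}=X$ for all $u\in X$. Write $\mathfrak M|X$ for the structure induced on $X$ by the ontology predicates and the predicates $\mathit{Is}_c$.

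**Lemma 2.** *If $X$ is a cell and $u,v\in X$, then $\mathfrak M\models\varphi^\sim(u,v)$ if and only if $\mathfrak M|X\models\varphi^\circ$.*

**Proof.** Use induction on the subformulas of $\varphi^\circ$, for assignments that map all variables into $X$. The atomic and Boolean cases are immediate. In a quantifier step, the other variable of the guard has its value in $X$. The guard therefore holds exactly when the quantified variable takes a value in $X$. ∎

### 3.2 Counting the failing inputs

Fix a dl-atom $A$ with $\mathit{In}(A)=\{a_1,\dots,a_n\}$. Introduce unary predicates $U,T,L_1,\dots,L_n,Z_0,\dots,Z_n$ and propositional *digit letters* $b_0,\dots,b_n$. These symbols are fresh and indexed by $A$, though we usually omit the index.

Let $\ell(x)$, $z(x)$ and $b$ denote the numbers whose binary digits are the truth values of the $L_i(x)$, the $Z_i(x)$ and the $b_i$, respectively. We call $\ell(x)$ the *label* of $x$, and identify it with the input $\{a_i\mid L_i(x)\}$. Let $\varepsilon(x)$ be $0$ if $T(x)$ holds and $1$ otherwise. The comparisons and increments below abbreviate the usual quantifier-free formulas on binary digits, without wrap-around. They have size polynomial in $n$. The quantifiers $\forall^U$ and $\exists^U$ are restricted to $U$.

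**Definition 2 ($W_A$ and $D_A$).** The set $W_A$ consists of the following sentences.

1. $\exists^U x\,(\ell(x)=0)$ and $\forall^U x\,\big(\ell(x)<2^n-1\supset\exists^U y\,(\ell(y)=\ell(x)+1)\big)$.
2. $\forall^U x\,\forall^U y\,\big(\ell(x)=\ell(y)\supset(T(x)\equiv T(y))\big)$.
3. $\forall^U x\,\forall y\,\big(\neg T(x)\supset(x\sim y\equiv (U(y)\wedge\ell(y)=\ell(x)))\big)$.
4. $\forall^U x\,\forall y\,\big((\neg T(x)\wedge x\sim y)\supset\omega\big)$, where
$$\omega=(\neg Q_A)^\sim\wedge\bigwedge_{i=1}^n\Big(\big(L_i(x)\supset(\alpha_{a_i}^+)^\sim\big)\wedge\big(\neg L_i(x)\supset(\alpha_{a_i}^-)^\sim\big)\Big).$$
5. $\forall^U x\,(\ell(x)=0\supset z(x)=\varepsilon(x))$ and $\forall^U x\,\forall^U y\,\big(\ell(y)=\ell(x)+1\supset z(y)=z(x)+\varepsilon(y)\big)$.
6. $\forall^U x\,(\ell(x)=2^n-1\supset b\le z(x))$.

We also define the sentences

$$\begin{aligned}
\widehat A&=\exists^U x\,\Big(T(x)\wedge\bigwedge_i (L_i(x)\equiv a_i)\Big),\\
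\mathit{Mon}_A&=\forall^U x\,\forall^U y\,\Big(\big(T(x)\wedge\bigwedge_i(L_i(x)\supset L_i(y))\big)\supset T(y)\Big),\\
\mathit{Slack}_A&=\exists^U x\,(\ell(x)=2^n-1\wedge b<z(x)).
\end{aligned}$$

The set $D_A$ consists of the $n+2$ defaults

$$\frac{:b_0}{b_0},\quad\dots,\quad\frac{:b_n}{b_n},\qquad\frac{:\mathit{Slack}_A}{\bot}.$$

Finally, $W_{\mathcal K}=W_O\cup\bigcup_{A\in DL_P}W_A$.

Intuitively, $T$ is a proposed truth table for $A$. A structure may mark an input as false only if it contains a countermodel for that input. It may still mark too many inputs as true, and the defaults serve to exclude this. The next two lemmas describe exactly which tables occur.

**Lemma 3.** *Let $\mathfrak M\models W_{\mathcal K}$, and let $F$ be the set of atoms of $\mathit{HB}_P$ true in $\mathfrak M$. For $A\in DL_P$, let $\mathcal F_A$ be the set of labels of the elements of $U\setminus T$. Then*

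*(i) $\mathcal F_A\subseteq\mathit{Fail}(A)$;*

*(ii) $b\le|\mathcal F_A|$, and $\mathit{Slack}_A$ is true if and only if $b<|\mathcal F_A|$;*

*(iii) $\widehat A$ is true if and only if $F\cap\mathit{In}(A)\notin\mathcal F_A$, and $\mathit{Mon}_A$ is true if and only if $\mathcal F_A$ is closed under subsets.*

**Proof.** By item 1 of Definition 2, every label occurs in $U$. By item 2, an element of $U$ lies outside $T$ exactly when its label is in $\mathcal F_A$. This proves (iii).

By item 5 and induction on $j$, every element of $U$ with label $j$ has $z$-value $|\mathcal F_A\cap\{0,\dots,j\}|$. Together with item 6, this proves (ii).

For (i), let $H\in\mathcal F_A$, and let $X$ be the set of elements of $U$ with label $H$. By items 2 and 3, $X$ is a cell. Choose $u\in X$, and instantiate $W_O$ and item 4 with $x=y=u$. Lemma 2 gives $\mathfrak M|X\models\Phi(A,H)^\circ$. Hence $H\in\mathit{Fail}(A)$. ∎

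**Lemma 4.** *Let $F\subseteq\mathit{HB}_P$. For each $A\in DL_P$, let $\mathcal F_A\subseteq\mathit{Fail}(A)$ and $0\le k_A\le|\mathcal F_A|$. Then $W_{\mathcal K}$ has a model that realizes $F$ and all the $\mathcal F_A$ in the sense of Lemma 3, and in which $b^A=k_A$ for all $A$.*

**Proof.** Form one block for each dl-atom $A$ and each of its inputs $H$. If $H\in\mathcal F_A$, the block is a model of $\Phi(A,H)^\circ$ on which $\sim$ is the total relation and $T^A$ is false. Otherwise it is a single point on which $\sim$ is empty and $T^A$ is true. Put all elements of the block into $U^A$, with label $H$. Give them as $z$-value the number of members of $\mathcal F_A$ that are numerically at most $H$. Predicates indexed by other dl-atoms are false on the block.

Take the disjoint union of the blocks, and add a separate isolated point for each constant in $\mathcal C$. Since these points are distinct, the rule predicates can be interpreted so that exactly the atoms in $F$ are true. Set the digit letters according to the $k_A$.

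Every $\sim$-related pair lies in a block of the first kind, and each such block is a cell. Thus $W_O$ and item 4 hold by Lemma 2. The remaining items hold by construction. ∎

Let $B$ contain, for each $A\in DL_P$, the letters $b_i^A$ for which digit $i$ of $N_A$ is $1$. This set is used only in proofs, and the translation does not compute it. For $J\subseteq I\subseteq \mathit{HB}_P$, put

$$\Sigma(J,I)=W_{\mathcal K}\cup B\cup J\cup\{\neg a\mid a\in\mathit{HB}_P\setminus I\}.$$

A *condition* is a Boolean combination of atoms of $\mathit{HB}_P$ and of sentences $\widehat A$ and $\mathit{Mon}_A$ with $A\in DL_P$. Its *value at* an interpretation $F$ is obtained by reading $a$ as "$a\in F$", $\widehat A$ as "$F\models_O A$", and $\mathit{Mon}_A$ as "$A$ is monotonic".

**Lemma 5.** *The set $\Sigma(J,I)$ is consistent. It entails every $\neg\mathit{Slack}_A$ and the negation of every digit letter outside $B$. It entails a condition if and only if the condition is true at every $F\in[J,I]$.*

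**Proof.** In any model of $\Sigma(J,I)$, the letters in $B$ and Lemma 3 give

$$N_A\le b^A\le|\mathcal F_A|\le N_A.$$

Thus $b^A=N_A$ and $\mathcal F_A=\mathit{Fail}(A)$, and $\mathit{Slack}_A$ is false. The true atoms form some $F\in[J,I]$, and by Lemma 3(iii) each condition takes its value at $F$. Conversely, Lemma 4 with $\mathcal F_A=\mathit{Fail}(A)$ and $k_A=N_A$ gives a model of $\Sigma(J,I)$ for every $F\in[J,I]$. ∎

## 4. Translating Dl-programs into Default Theories

### 4.1 Under the weak, strong and well-supported semantics

Put $\widehat a=a$ for an atom $a$. For a rule $r$, define

$$\mathit{pos}_r=\bigwedge_{C\in\mathit{Pos}(r)}\widehat C,\qquad \mathit{body}_r=\mathit{pos}_r\wedge\bigwedge_{C\in\mathit{Neg}(r)}\neg\widehat C.$$

The semantics differ only in the premise assigned to $r$. Let $\mathit{pre}^{\rm w}_r$ be the conjunction of the atoms in $\mathit{Pos}(r)$, and put

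$$\mathit{pre}_r^{\rm s}=\mathit{pre}_r^{\rm w}\wedge\bigwedge_{A\in\mathit{Pos}(r)\cap DL_P}(\mathit{Mon}_A\supset\widehat A),$$

$$\mathit{pre}_r^{\rm ww}=\mathit{pos}_r,\qquad \mathit{pre}_r^{\rm sw}=\mathit{body}_r,\qquad \mathit{pre}_r^{\rm sp}=\top.$$

**Definition 3 ($\kappa_\mu(\mathcal K)$).** The default theory $\kappa_\mu(\mathcal K)$ is $(D,W_{\mathcal K})$, where $D$ consists of the defaults in $D_A$ for $A\in DL_P$ and the defaults

$$\frac{\mathit{pre}_r^\mu:\mathit{body}_r}{h_r}\quad(r\in P),\qquad\qquad\frac{:\neg a}{\neg a}\quad(a\in\mathit{HB}_P).$$

**Example 1.** Let $O=\emptyset$ and $P=\{p(c)\leftarrow\mathit{not}\ A\}$, where $A=DL[S\ominus p;\neg S](c)$. Wang et al. (2011) use this program to show that their translation $\tau^*$ fails for strongly well-supported answer sets.

Here $\mathit{Fail}(A)=\{\{p(c)\}\}$. The defaults in $D_A$ force $b=1$, after which $\widehat A$ is equivalent to $\neg p(c)$. The rule therefore behaves as $\frac{:p(c)}{p(c)}$ under $\kappa_{\rm s}$, and as $\frac{p(c):p(c)}{p(c)}$ under $\kappa_{\rm sw}$. The first theory yields the strong answer sets $\emptyset$ and $\{p(c)\}$. The second yields only $\emptyset$, the unique strongly well-supported answer set.

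**Theorem 1.** *For each $\mu\in\{\mathrm{w},\mathrm{s},\mathrm{ww},\mathrm{sw},\mathrm{sp}\}$, the translation $\kappa_\mu$ is polynomial, modular, and faithful for $\mu$-answer sets, on all ground dl-programs with function-free first-order ontologies. Its defaults do not depend on $O$, and there are at most $|P|+|\mathit{HB}_P|+\sum_{A\in DL_P}(n_A+2)$ of them.*

**Proof.** Every sentence and default is generated from $\mathcal C$ and a single rule or axiom. Rules that share an atom or dl-atom generate identical material for it. A dl-atom with $m$ entries has $n_A\le m|\mathcal C|^2$. This gives all claims except faithfulness, which we prove in two steps. Write $E(I)=\mathit{Th}(\Sigma(I,I))$. By Lemma 5, $E(I)\cap\mathit{HB}_P=I$.

*Step 1: every extension has the form $E(I)$.* The set $W_{\mathcal K}$ is consistent by Lemma 4, so an extension $E$ is consistent by Lemma 1. Hence

$$E=\mathit{Th}(W_{\mathcal K}\cup B'\cup I\cup\{\neg a\mid a\in I'\})$$

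for a set $B'$ of digit letters and disjoint sets $I,I'\subseteq\mathit{HB}_P$. Let $k_A$ be the number whose $1$-digits are given by the letters of $A$ in $B'$. Applying Lemma 3 to a model of $E$ shows that $k_A\le N_A$.

Now apply Lemma 4 with these $k_A$, with $F=I$, and with $\mathcal F_A=\mathit{Fail}(A)$. The resulting structure $\mathfrak M$ is a model of $E$. If $k_A<N_A$, then $\mathfrak M\models\mathit{Slack}_A$, so the check in $D_A$ applies to $E$, which is impossible. Thus $B'=B$. For every $a\in\mathit{HB}_P\setminus I$, the same model shows that $\frac{:\neg a}{\neg a}$ applies to $E$, so $\neg a\in E$. Therefore $E=E(I)$.

*Step 2: $E(I)$ is an extension if and only if $I$ is a $\mu$-answer set.* By Lemma 5, the defaults whose justification is consistent with $E(I)$ are exactly those for the letters in $B$, those concluding $\neg a$ with $a\notin I$, and those for the rules in $P_I$. So $\Gamma(E(I))$ is the least deductively closed superset of $\Sigma(\emptyset,I)$ that contains $h_r$ whenever $r\in P_I$ and it contains $\mathit{pre}_r^\mu$.

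Suppose that $I$ is not a model of $P$. Then some $r\in P_I$ has $h_r\notin I$. Its premise is true at $I$ and hence belongs to $E(I)$, while $h_r$ does not. Thus $E(I)$ is not an extension.

Suppose that $I$ is a model of $P$, and let $r\in P_I$ and $J\subseteq I$. Lemma 5 gives

$$\Sigma(J,I)\models\mathit{pre}_r^\mu\quad\text{iff}\quad r\text{ is $\mu$-ready at }(J,I).$$

For $\mu=\mathrm s$, this uses the fact that $\mathit{Mon}_A\supset\widehat A$ is true throughout $[J,I]$ exactly when $A$ is nonmonotonic or $J\models_O A$. The other cases are immediate. Successive rounds of rule application therefore follow the iteration of $\gamma_I^\mu$ from $\emptyset$, and

$$\Gamma(E(I))=\mathit{Th}(\Sigma(J^*,I)),\qquad\text{where } J^*=\mathit{lfp}(\gamma_I^\mu).$$

By Lemma 5, the atoms of $\mathit{HB}_P$ in this theory are exactly those of $J^*$. It equals $E(I)$ if and only if $J^*=I$. ∎

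Inconsistent ontologies need no separate treatment. For them $N_A=0$, and $W_O$ is satisfied by making $\sim$ empty. Equality in the ontology does not affect the rules, since $W_{\mathcal K}$ mentions no constants. As with the translation $\tau'$ of Wang et al. (2011), the extensions record the answer sets and do not assert $O$ itself.

### 4.2 Under the FLP semantics

We test minimality on a copy of the atoms. Take a fresh propositional letter $a'$ for every atom $a$, and one further letter $g$. Let $\mathit{body}'_r$ result from $\mathit{body}_r$ by replacing each atom $a$ by $a'$, also inside the sentences $\widehat A$.

**Definition 4 ($\kappa_{\rm flp}(\mathcal K)$).** The theory $\kappa_{\rm flp}(\mathcal K)$ extends $\kappa_{\rm sp}(\mathcal K)$, for all $a\in\mathit{HB}_P$ and $r\in P$, by the sentences

$$(g\wedge a')\supset a,\qquad (g\wedge\mathit{body}_r\wedge\mathit{body}'_r)\supset h_r',$$

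and by the checks $\dfrac{:g\wedge a\wedge\neg a'}{\bot}$.

**Theorem 2.** *On the programs of Theorem 1, $\kappa_{\rm flp}$ is polynomial, modular, and faithful for FLP answer sets. Its defaults do not depend on $O$.*

**Proof.** Only faithfulness needs an argument. Let $W'$ be the set of new sentences. Any structure becomes a model of $W'$ when $g$ is made false. Adding $W'$ thus changes no entailment between sentences that do not mention $g$, and so leaves the generating sets of $\kappa_{\rm sp}(\mathcal K)$ unchanged. Before the new checks are added, the extensions are therefore the theories $\mathit{Th}(E(I)\cup W')$ with $I$ supported. Each has intersection $I$ with $\mathit{HB}_P$.

Consider a model of $E(I)$ in which $g$ is true, and put $J=\{a\in\mathit{HB}_P\mid a'\text{ is true}\}$. Every $J\subseteq\mathit{HB}_P$ arises in this way, because the new letters are fresh. In such a model $\mathcal F_A=\mathit{Fail}(A)$ for all $A$. Hence $\mathit{body}_r$ holds exactly when $I$ satisfies the body of $r$, and $\mathit{body}'_r$ holds exactly when $J$ does. So $W'$ holds exactly when $J\subseteq I$ and $J$ is a model of $P_I$.

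Consequently, a new check applies if and only if $P_I$ has a model properly contained in $I$. By Lemma 1, the surviving extensions correspond to the supported models $I$ that are minimal models of $P_I$. These are precisely the FLP answer sets. ∎

Although the translations use quantifiers, they introduce no undecidability into the tests needed to find extensions.

**Proposition 1.** *Let $\kappa$ be a translation from Theorem 1 or 2.*

*(i) If $O$ and the dl-atoms are written in two-variable logic with counting, over unary and binary predicates, then so is $\kappa(\mathcal K)$, with the atoms of $\mathit{HB}_P$ read as propositional letters.*

*(ii) On any class of programs for which $I\models_O A$ is decidable, it is decidable whether a premise or negated justification of $\kappa(\mathcal K)$ belongs to $E_G$, for a given set $G$ of its defaults.*

**Proof.** (i) An atomic ontology formula that contains a constant contains at most one variable, so constants can be eliminated using only $x$ and $y$. All other parts of the construction add only these variables.

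(ii) By Lemma 3, in a model of $W_{\mathcal K}$ the truth values of the sentences in the defaults and in $W'$ depend only on the atoms, the propositional letters and the sets $\mathcal F_A$. Lemmas 3 and 4 describe the finitely many combinations that occur. They can be listed once the sets $\mathit{Fail}(A)$ have been computed. ∎

### 4.3 Under arbitrary semantics

We now determine which semantics can be embedded in a polynomial, faithful and modular way. The *modules* of $\mathcal K$ are its rules, its axioms, and the set $\mathcal C$ itself. For a module $e$, let $w_e$ be the code of the pair $(\mathcal C,e)$ in a standard prefix-free binary encoding. For a polynomial $q$ with natural coefficients, put

$$q[\mathcal K]=\sum_{e}q(|w_e|),$$

where $e$ ranges over the modules of $\mathcal K$.

**Definition 5.** A semantics $\mathcal S$ is *query-bounded* if there are a polynomial $q$ and two algorithms with the following properties. The first maps each $\mathcal K$ to a list of fewer than $2^{q[\mathcal K]}$ first-order sentences. The second computes $\mathcal S(\mathcal K)$ when given $\mathcal K$ and told which entries of the list are valid.

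There is no bound on the running times or on the lengths of the sentences.

**Theorem 3.** *A semantics of ground dl-programs has a polynomial, faithful and modular embedding into finite closed first-order default theories if and only if it is query-bounded.*

We use the computational completeness of definite clauses (Tärnlund, 1977; Andréka & Németi, 1978). For every recursively enumerable set $X$ of ground terms over a finite signature, there are a finite equality-free set $\Pi$ of definite clauses and a predicate $R$ such that, for all these ground terms $t$, $\Pi\models R(t)$ if and only if $t\in X$.

**Proof.** ($\Rightarrow$) Let $\mathit{Tr}(\mathcal K)=(D,W)$. Let $\Psi$ consist of the premises, the negated justifications, and the atoms of $\mathit{HB}_P$. Since $\mathit{Tr}$ is modular and polynomial, there is a fixed polynomial $p$ with $|D|,|\Psi|\le p[\mathcal K]$. List the sentences

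$$\bigwedge(W\cup\mathit{con}(G))\supset\psi\qquad(G\subseteq D,\ \psi\in\Psi).$$

There are fewer than $2^{2p[\mathcal K]}$ of them. From their validity one computes the generating sets, by (G1) and (G2), and the atoms in each extension. By faithfulness this yields $\mathcal S(\mathcal K)$.

($\Leftarrow$) We may assume that $q$ is positive. The theory will guess an interpretation and the number of valid entries, assemble the guess and the program into one term, and check that term.

*Guessing.* For a module $e$, let $v_{e,1},\dots,v_{e,m_e}$ list first the atoms of $\mathit{HB}_{\{e\}}$, if $e$ is a rule, and then $q(|w_e|)$ fresh letters private to $e$. For each member $v$ of this list, the module contributes $\frac{:v}{v}$ and $\frac{:\neg v}{\neg v}$.

An assignment $V$ to all these atoms and letters determines an interpretation $I_V$. It also determines a number $j_V<2^{q[\mathcal K]}$, whose digits are the values of the private letters in a fixed computable order. Every pair of an interpretation and such a number comes from exactly one $V$.

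*Assembling.* Take constants $0,1,\mathit{nil}$, binary function symbols $\mathit{node}$ and $\mathit{cons}$, constants $k_{e,i}$, and a constant $k_w$ and a letter $u_w$ for each binary word $w$. All are fresh. The module $e$ contributes

- the sentences $v_{e,i}\supset k_{e,i}=1$ and $\neg v_{e,i}\supset k_{e,i}=0$, for $1\le i\le m_e$;
- the sentence $k_{w_e}=\mathit{cons}(k_{e,1},\dots\mathit{cons}(k_{e,m_e},\mathit{nil})\dots)$;
- the sentence $u_w$ for every prefix $w$ of $w_e$, including $w_e$;
- for every proper prefix $w$ of $w_e$, the sentence $k_w=\mathit{node}(k_{w0},k_{w1})$ and the defaults
$$\frac{:\neg u_{w0}}{k_{w0}=\mathit{nil}},\qquad\frac{:\neg u_{w1}}{k_{w1}=\mathit{nil}}.$$

The prefixes of the codes form a binary tree whose leaves are the codes. Let $\mathit{Nil}$ be the set of equations $k_w=\mathit{nil}$ for the missing children $w$ of inner nodes. Given $V$, the sentences above and $\mathit{Nil}$ assign a ground term to each of the constants $k_{e,i}$ and $k_w$ that occur, from the leaves upward. Write $k$ for the constant of the empty word and $t_V$ for its term. The shape of $t_V$ determines the codes, and hence $\mathcal K$. The lists at its leaves determine $V$. Both can be recovered effectively.

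*Checking.* Fix a proof search that enumerates the valid entries of a list. Define two sets of terms $t_V$, ranging over all programs and assignments.

- $t_V\in X_{\rm more}$ if the list for $\mathcal K$ has more than $j_V$ valid entries.
- $t_V\in X_{\rm acc}$ if the search finds at least $j_V$ valid entries, and the second algorithm, told that exactly the first $j_V$ found are valid, halts with an output containing $I_V$.

Both sets are recursively enumerable. Choose a fixed set $\Pi$ of definite clauses, with fresh predicates, that defines them by $\mathit{More}$ and $\mathit{Acc}$. Every module also contributes $\Pi$ and the checks

$$\frac{\mathit{More}(k):\top}{\bot},\qquad\frac{:\neg\mathit{Acc}(k)}{\bot}.$$

Let $(D,W)$ be the union of all contributions. This translation is modular and polynomial.

*Faithfulness.* For each $V$, expand the least Herbrand model of $\Pi$ to a structure $\mathfrak M_V$ as follows. Interpret the constants $k_{e,i}$ and $k_w$ by their assigned terms, and the constants of $\mathcal C$ by distinct terms. Interpret the guessed atoms and letters by $V$, and make $u_w$ true exactly for the nodes of the tree. Regarding $V$ as a set of literals, $\mathfrak M_V$ is a model of $E_V=\mathit{Th}(W\cup V\cup\mathit{Nil})$.

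Without the checks, the extensions are exactly the theories $E_V$. Indeed, the defaults that apply to $E_V$ are those with conclusions in $V\cup\mathit{Nil}$, and their premises are trivial. Conversely, an extension $E$ is consistent by Lemma 1. It is therefore axiomatized by $W$, a subset of $\mathit{Nil}$, and a partial assignment. Every completion $V$ of this assignment gives a model $\mathfrak M_V$ of $E$, so all defaults with conclusions in $\mathit{Nil}$ apply. No $v$ is unassigned, since otherwise both of its defaults would apply. Thus $E=E_V$ for some $V$.

The theory $E_V$ entails $k=t_V$ and has the model $\mathfrak M_V$. Hence it contains $\mathit{Acc}(k)$ exactly when $t_V\in X_{\rm acc}$, and $\mathit{More}(k)$ exactly when $t_V\in X_{\rm more}$. By Lemma 1 it survives the checks exactly when $t_V\in X_{\rm acc}\setminus X_{\rm more}$. This holds if and only if $j_V$ is the number of valid entries and $I_V\in\mathcal S(\mathcal K)$. Since $E_V\cap\mathit{HB}_P=I_V$, the translation is faithful. ∎

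**Corollary 1.** *Suppose that $\mathcal S(\mathcal K)$ is computable from $\mathcal K$ and the answers to all questions "$O\cup X\models Q_A$?", where $A\in DL_P$ and $X$ is any set of assertions each of which $A$ can supply. Then $\mathcal S$ has a polynomial, faithful and modular embedding.*

**Proof.** A dl-atom with $m$ entries can supply at most $m|\mathcal C|^2$ assertions. So a rule $r$ gives rise to at most $2^{p(|w_r|)}$ questions, for a fixed polynomial $p$. The total is less than $2^{q[\mathcal K]}$ for $q=p+1$, and Theorem 3 applies. ∎

The bound answer sets of Killen and You (2026, Definitions 6–8) are defined by a finite fixpoint iteration over questions of this form, so the corollary covers them. It also covers semantics that compare answer sets globally, such as the selection of the strong answer sets of minimum cardinality.

The construction in Theorem 3 treats the program as a code, and Proposition 1 is not claimed for it. Table 1 summarizes the embeddings.

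| Semantics | Wang et al. (2011) | This paper, for all ground programs |
|---|---|---|
| weak, weakly well-supported | yes | $\kappa_{\rm w}$, $\kappa_{\rm ww}$ |
| strong | if the monotonic dl-atoms are given | $\kappa_{\rm s}$ |
| strongly well-supported | if no nonmonotonic dl-atom occurs under *not* | $\kappa_{\rm sw}$ |
| FLP | if all dl-atoms are monotonic | $\kappa_{\rm flp}$ |
| any other | not considered | if and only if query-bounded |

*Table 1: Polynomial, faithful and modular embeddings into default logic.*

## 5. Lower Bounds

The translation $\kappa_{\rm s}$ spends linearly many defaults on a dl-atom, and it rewrites the ontology. We examine these two features in turn.

Let $n\ge3$, $\mathcal C=\{c\}$ and $a_i=p_i(c)$. With concept names $S_1,\dots,S_n$, put

$$A_n=DL[S_1\oplus p_1,S_1\ominus p_1,\dots,S_n\oplus p_n,S_n\ominus p_n;\ S_1\sqcap\neg S_1](c).$$

For an input $H$, let $\chi_H=\bigwedge_{a_i\in H}S_i(c)\wedge\bigwedge_{a_i\notin H}\neg S_i(c)$. Then $H\models_O A_n$ if and only if $O\cup\{\chi_H\}$ is unsatisfiable. With a further atom $f$, define

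$$P_n=\{a_1\leftarrow A_n,\ \ f\leftarrow\mathit{not}\ a_1,\mathit{not}\ f\},\qquad P'_n=\{a_i\leftarrow\mathit{not}\ A_n\mid1\le i\le n\}.$$

Let $\mathcal U$ be the family of nonempty subsets of $\{a_2,\dots,a_{n-1}\}$, and let $m=|\mathcal U|=2^{n-2}-1$.

**Lemma 6.** *Suppose that $\emptyset\not\models_O A_n$ and $\{a_1\}\models_O A_n$. Then $(O,P_n)$ has exactly one strong answer set if $A_n$ is nonmonotonic, and none otherwise.*

**Proof.** The second rule forces an answer set to omit $f$ and contain $a_1$. No other atom heads a rule, so $\{a_1\}$ is the only candidate. The first rule is s-ready at $(\emptyset,\{a_1\})$ exactly when $A_n$ is nonmonotonic. ∎

### 5.1 The number of defaults

**Theorem 4.** *Let $\mathit{Tr}$ be a computable translation that is faithful for strong answer sets over all function-free first-order ontologies. It need not be polynomial or modular. For every $n\ge3$ there is an ontology $O$ such that $\mathit{Tr}(O,P_n)$ has at least $n-\log_2n-3$ defaults.*

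**Proof.** List $\mathcal U$ as $u_1,\dots,u_m$ by nonincreasing cardinality. Put $H_{2j-1}=u_j$ and $H_{2j}=u_j\cup\{a_n\}$. For $0\le k\le2m$, let $\mathcal T_k$ consist of $H_1,\dots,H_k$ and all inputs that contain $a_1$. For even $k$, the ordering ensures that $\mathcal T_k$ is closed under supersets. For odd $k$ it is not, as it contains $H_k$ but not $H_{k+1}$.

Consider Turing machines that may emit signals as they run. By the Church–Turing reduction, from a machine $M$ and a number $j$ one can compute a function-free sentence $\eta_{M,j}$, over fresh predicates of positive arity, that is valid exactly when $M$ emits at least $j$ signals. Put

$$O_M=\{\neg S_1(c)\}\cup\{\eta_{M,j}\supset\neg\chi_{H_j}\mid1\le j\le2m\}.$$

Suppose that $M$ emits exactly $k\le2m$ signals. Since the sentences $\chi_H$ are mutually exclusive, the inputs that satisfy $A_n$ under $O_M$ are those in $\mathcal T_k$. By Lemma 6 and faithfulness,

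$$\mathit{Tr}(O_M,P_n)\text{ has an extension if and only if }k\text{ is odd.}\tag{$*$}$$

By Kleene's recursion theorem, there is a machine $M$ that first computes its own theory $\mathit{Tr}(O_M,P_n)=(D,W)$ and then behaves as follows. Let $d=|D|$. For each $G\subseteq D$ and $\delta\in D$, consider the two statements "the premise of $\delta$ is in $E_G$" and "some negated justification of $\delta$ is in $E_G$". These $d2^{d+1}$ statements are semidecidable. By (G1) and (G2), the existence of an extension is a computable Boolean function of their truth values.

The machine searches for proofs of all the statements in stages. At each stage it makes a prediction by evaluating the Boolean function, treating the statements not yet proved as false. It emits a signal if it predicts an extension and has so far emitted an odd number of signals, or if it predicts none and has so far emitted an even number.

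The prediction changes at most $d2^{d+1}$ times, and it is eventually correct. After the first stage, $M$ signals only when the prediction changes. So the total number $k$ of signals is at most $d2^{d+1}+1$, and an extension exists exactly when $k$ is even. By $(*)$, this requires $k>2m$. Hence

$$d2^{d+1}\ge 2m=2^{n-1}-2\ge2^{n-2}.$$

Either $d\ge n$, or $2^{d+1}\ge2^{n-2}/n$. The bound follows in both cases. ∎

The theory $\kappa_{\rm s}(O,P_n)$ has $2n+5$ defaults. If modularity is dropped, the defaults $\frac{:\neg a_i}{\neg a_i}$ with $i\ge2$ can be replaced by the sentences $\neg a_i$. The proof of Theorem 1 still applies, because these atoms head no rule. This leaves $n+6$ defaults, so on these programs Theorem 4 is tight up to an additive logarithmic term. Its proof uses the undecidability of first-order logic, and we do not claim the bound for a fixed decidable description logic.

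### 5.2 Keeping the ontology unchanged

Up to congruence axioms, the translations $\tau$ and $\tau^*$ of Wang et al. (2011) add $O$ to a default theory that depends only on the rules. No polynomial translation of this form is faithful for the strong, strongly well-supported or FLP semantics, even when the ontology consists of at most three Boolean concept assertions.

**Theorem 5.** *Let $(D,W)$ be a default theory, and let $s$ be the number of its defaults plus the total number of their justifications. Let $O$ range over the ontologies with at most three axioms, each of the form $\neg S_1(c)$ or $\neg\chi_H$.*

*(i) If $(D,W\cup O)$ faithfully represents the strong answer sets of $(O,P_n)$ for all these $O$, then $s\ge(2^{n-2}-1)/3$.*

*(ii) If it faithfully represents the strongly well-supported answer sets of $(O,P'_n)$ for all these $O$, then $s\ge2^n-1$. The same holds for FLP answer sets.*

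**Proof.** See Appendix A. ∎

## 6. Related Work

### 6.1 Embeddings of dl-programs

The closest work is that of Wang et al. (2011, 2013). They eliminate nonmonotonic dl-atoms by a rewriting that depends on a monotonicity test. In default logic, they represent a dl-atom by an implication whose *provability* reflects the truth of the dl-atom. Our sentence $\widehat A$ has the correct *truth value* in every model of an extension. This is what allows negated dl-atoms in premises, and the evaluation of a dl-atom at two interpretations at once. The use of the defaults $\frac{:\neg a}{\neg a}$ to make entailment range over an interval is taken from their translation $\tau^*$.

Motik and Rosati (2010) embed dl-programs without the constraint operator into MKNF. Fink and Pearce (2010) use quantified equilibrium logic, and treat every dl-atom that contains this operator as nonmonotonic. Killen and You (2026) avoid the cost of evaluation over intervals by proposing a stricter semantics. Theorem 1 captures Shen's original semantics, and Corollary 1 captures theirs.

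### 6.2 Programs with constraint atoms and formulas

Truth throughout an interval is the conditional satisfaction of Son, Pontelli and Tu (2007). For rule bodies that are already classical formulas, the idea of expressing it by entailment from the derived atoms and the assumed negative literals appears in Shen and You (2009) and Shen and Wang (2012). Step 2 of the proof of Theorem 1 follows that pattern. What we add is Section 3, which supplies a short formula for a dl-atom without evaluating it. Expressing FLP minimality through a second copy of the vocabulary is also standard (e.g., Bartholomew, Lee, & Meng, 2011).

### 6.3 Counting arguments

The number of positive answers to a list of semidecidable questions determines all the answers. This observation is basic to the theory of bounded queries (Beigel, Gasarch, Gill, & Owings, 1993). A resource-bounded form of it is the census method of Hemachandra (1989), whose collapse theorem Wang et al. (2011) use to classify the monotonicity problem. Theorems 1–3 carry out such a count inside a modular default theory.

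Theorem 4 adapts the mind-change argument used for the parity of halting questions (see Beigel et al., 2000). Relativization and binary counters over unary predicates are standard tools; see Tobies (2001) for counters in description logics.

## 7. Conclusion

We have shown that ground dl-programs over function-free first-order ontologies have polynomial, faithful and modular embeddings into default logic under the strong, strongly well-supported and FLP semantics. The translations need no knowledge of monotonicity, because the extensions themselves determine the truth tables of the dl-atoms. More generally, such an embedding exists exactly for the query-bounded semantics. The lower bounds show that linearly many defaults are necessary for strong answer sets over first-order ontologies, and that the ontology cannot simply be added unchanged to a small translation of the rules.

Our size bounds refer to ground programs. We have not addressed the translation of rules with variables into open defaults without grounding. It also remains to close the logarithmic gap after Theorem 4.

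## References

Andréka, H., & Németi, I. (1978). The generalised completeness of Horn predicate-logic as a programming language. *Acta Cybernetica, 4*(1), 3–10.

Bartholomew, M., Lee, J., & Meng, Y. (2011). First-order extension of the FLP stable model semantics via modified circumscription. In *Proc. IJCAI 2011*, 724–730.

Beigel, R., Gasarch, W., Gill, J., & Owings, J. (1993). Terse, superterse, and verbose sets. *Information and Computation, 103*(1), 68–85.

Beigel, R., Gasarch, W., Kummer, M., Martin, G., McNicholl, T., & Stephan, F. (2000). The complexity of $\mathrm{ODD}^A_n$. *Journal of Symbolic Logic, 65*(1), 1–18.

Eiter, T., Ianni, G., Lukasiewicz, T., Schindlauer, R., & Tompits, H. (2008). Combining answer set programming with description logics for the Semantic Web. *Artificial Intelligence, 172*(12–13), 1495–1539.

Eiter, T., Ianni, G., Schindlauer, R., & Tompits, H. (2005). A uniform integration of higher-order reasoning and external evaluations in answer-set programming. In *Proc. IJCAI 2005*, 90–96.

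Fink, M., & Pearce, D. (2010). A logical semantics for description logic programs. In *Proc. JELIA 2010*, 156–168.

Hemachandra, L. A. (1989). The strong exponential hierarchy collapses. *Journal of Computer and System Sciences, 39*(3), 299–322.

Janhunen, T. (1999). On the intertranslatability of non-monotonic logics. *Annals of Mathematics and Artificial Intelligence, 27*, 79–128.

Killen, S., & You, J.-H. (2026). A new well-supported semantics for description logic programs. arXiv:2607.21203.

Motik, B., & Rosati, R. (2010). Reconciling description logics and rules. *Journal of the ACM, 57*(5).

Reiter, R. (1980). A logic for default reasoning. *Artificial Intelligence, 13*(1–2), 81–132.

Shen, Y.-D. (2011). Well-supported semantics for description logic programs. In *Proc. IJCAI 2011*, 1081–1086.

Shen, Y.-D., & Wang, K. (2012). FLP semantics without circular justifications for general logic programs. In *Proc. AAAI 2012*.

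Shen, Y.-D., & You, J.-H. (2009). A default approach to semantics of logic programs with constraint atoms. In *Proc. LPNMR 2009*.

Son, T. C., Pontelli, E., & Tu, P. H. (2007). Answer sets for logic programs with arbitrary abstract constraint atoms. *Journal of Artificial Intelligence Research, 29*, 353–389.

Tärnlund, S.-Å. (1977). Horn clause computability. *BIT, 17*(2), 215–226.

Tobies, S. (2001). *Complexity Results and Practical Algorithms for Logics in Knowledge Representation*. Ph.D. thesis, RWTH Aachen.

Wang, Y., Eiter, T., You, J.-H., Yuan, L. Y., & Shen, Y.-D. (2013). Eliminating nonmonotonic DL-atoms in description logic programs. In *Proc. RR 2013*.

Wang, Y., You, J.-H., Yuan, L. Y., Shen, Y.-D., & Eiter, T. (2011). Embedding description logic programs into default logic. arXiv:1111.1486.

## Appendix A. Proof of Theorem 5

Write $\Delta(O)=(D,W\cup O)$. Every structure satisfies $\chi_H$ for exactly one input $H$, which we call its *type*.

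**Lemma 7.** *If $G$ is generating for $\Delta(O)$, then there is a set $Y$ of at most $s$ inputs such that $G$ is generating for $\Delta(O\cup\{\neg\chi_H\})$ whenever $H\notin Y$.*

**Proof.** Let $E$ be the extension generated by $G$. For each justification of a default in $G$, choose a model of $E$ that satisfies it. For each default whose premise is not in $E$, choose a model of $E$ that falsifies the premise. Let $Y$ be the set of types of the chosen models.

If $H\notin Y$, all chosen models satisfy $\neg\chi_H$. Adding this sentence preserves every entailment, and the chosen models preserve every non-entailment needed for (G2). Thus (G1) and (G2) continue to hold. ∎

**Proof of Theorem 5(ii).** Let $I=\{a_1,\dots,a_n\}$. Under the empty ontology, $A_n$ is false at every input, so $I$ is an answer set of $(\emptyset,P'_n)$ under both semantics. Take the generating set of the corresponding extension, and let $Y$ be given by Lemma 7.

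Suppose that some input $H\ne I$ lies outside $Y$. Then $\Delta(\{\neg\chi_H\})$ has an extension containing $I$, so $I$ is an answer set of $(\{\neg\chi_H\},P'_n)$. Under this ontology, however, $H$ satisfies $A_n$. Thus no rule is sw-ready at $(\emptyset,I)$, and $H$ is a model of $P'_n$ properly contained in $I$. So $I$ is an answer set under neither semantics, a contradiction. Hence $s\ge|Y|\ge2^n-1$. ∎

**Proof of Theorem 5(i).** For distinct $u,v\in\mathcal U$, put

$$O_0=\{\neg S_1(c)\},\qquad O_u=O_0\cup\{\neg\chi_u\},\qquad O_{uv}=O_u\cup O_v.$$

The dl-atom $A_n$ is monotonic under $O_0$. Under $O_u$ and $O_{uv}$, it holds at $u$ and fails at $u\cup\{a_n\}$. By Lemma 6 and faithfulness, $\Delta(O_0)$ has no generating set, while $\Delta(O_u)$ and $\Delta(O_{uv})$ have exactly one each. Let $G_u$ be the generating set of $\Delta(O_u)$, and let $Y_u$ be given for it by Lemma 7.

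We first show that a fixed set $G$ equals $G_u$ for at most $s$ inputs $u$. Assume that it does so for at least one. Since $G$ is not generating for $\Delta(O_0)$, there are two cases.

*Case 1: (G1) fails for $\Delta(O_0)$.* Take a maximal list of distinct members of $G$ that satisfies (G1) for $\Delta(O_0)$, and let $G'\subsetneq G$ be its set of members. For each $\delta\in G\setminus G'$, choose a model of $W\cup O_0\cup\mathit{con}(G')$ that falsifies the premise of $\delta$. If $G=G_u$, consider a listing of $G$ that witnesses (G1) for $\Delta(O_u)$, and let $\delta$ be its first member outside $G'$. The premise of $\delta$ follows from $W\cup O_u\cup\mathit{con}(G')$. The model chosen for $\delta$ therefore has type $u$.

*Case 2: (G1) holds for $\Delta(O_0)$, but (G2) fails.* Let $E=\mathit{Th}(W\cup O_0\cup\mathit{con}(G))$. Every member of $G$ applies to $E$: its premise is in $E$ by (G1), and each of its justifications is consistent even with an extension of some $\Delta(O_u)$ that contains $E$. Hence some $\delta\notin G$ applies to $E$. For each justification of $\delta$, choose a model of $E$ that satisfies it. If $G=G_u$, then $\delta$ ceases to apply when $\neg\chi_u$ is added. One of the chosen models therefore has type $u$.

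In both cases at most $s$ models are chosen, independently of $u$. This proves the claim. Consequently, at most $m(s-1)/2$ unordered pairs $\{u,v\}$ satisfy $G_u=G_v$.

If $v\notin Y_u$ and $u\notin Y_v$, then both $G_u$ and $G_v$ are generating for $\Delta(O_{uv})$, so they are equal. At most $ms$ pairs have $v\in Y_u$ or $u\in Y_v$. Counting all pairs gives

$$\frac{m(m-1)}2\le ms+\frac{m(s-1)}2,$$

and hence $s\ge m/3=(2^{n-2}-1)/3$. ∎
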